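# SHARP INTEGRABILITY OF THE SWITCHING RATES IN HARNACK'S INEQUALITY FOR SWITCHING DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider switching diffusions in $\mathbb R^d$ with $N\ge2$ modes, uniformly elliptic Lipschitz diffusion matrices and bounded drifts. We ask when the Harnack constant on a fixed ball is controlled by a bound $\Lambda$ on the $L^p$ norm of the switching rates, regardless of their supremum. For rates that are irreducible in measure, with a small fixed threshold, this holds for all large $\Lambda$ if and only if $p\ge1$ and $p>(d-1)/4$. Throughout this range we find the exact order of the logarithm of the best constant as $\Lambda\to\infty$. For rates that are irreducible at each point, with threshold $\varepsilon\le1$, the condition $p\ge1$ is sufficient in every dimension and is necessary when $N\ge3$. For large $\Lambda$ the best constant is then of order $\varepsilon^{1-N}\Lambda^{N-2}$. The lower bounds in these results come from Brownian motions with smooth switching rates.

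*AMS subject classifications:* 35J47, 35B45, 60J60.

*Key words:* Switching diffusions, weakly coupled elliptic systems, Harnack's inequality, supercritical coefficients.

**1. Introduction.** We determine how far the boundedness of the switching rates can be relaxed in Harnack's inequality. A switching diffusion is a Markov process on $\mathbb R^d\times\mathcal S$, $\mathcal S=\{1,\dots,N\}$, with generator

$$
(L\boldsymbol u)_k=A_ku_k+\sum_{j\ne k}c_{kj}(x)(u_j-u_k),\qquad A_k=\operatorname{tr}\big(a^k(x)D^2\big)+b^k(x)\cdot\nabla. \tag{1.1}
$$

Here $c_{kj}\ge0$ is the rate of switching from mode $k$ to mode $j$. We write $Q=\sum_k\sum_{j\ne k}c_{kj}$ for the total rate and $B_r$ for the ball of radius $r$ about the origin. The *Harnack constant* $H(L)$ is the least $H$ such that

$$
u_k(x)\le H\,u_j(x'),\qquad x,x'\in B_1,\quad k,j\in\mathcal S, \tag{1.2}
$$

for every nonnegative solution of $L\boldsymbol u=0$ in $B_4$.

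Ghosh, Arapostathis and Marcus [11, Theorem 4.1] proved (1.2) and used it to solve the Hamilton–Jacobi–Bellman equations of ergodic control. Their proof assumes that the $a^k$ are Lipschitz and uniformly elliptic, that the drifts and rates are bounded, and that at each point the rates of size at least $\varepsilon$ form an irreducible matrix. In [3] they treated bounded measurable coefficients under an averaged irreducibility condition. Chen and Zhao [9] gave a potential theoretic approach, and Busca and Sirakov [6] studied nonlinear systems. Jumps of the continuous component are included in [7], [8].

Scaling suggests that a bound on $\|Q\|_\infty$ can be replaced by a bound on $\|Q\|_p$ only when $p>d/2$. For $d\ge2$ this is the range in which $L^p$ lies in the Kato class, and the quantitative scalar estimates of Sirakov and Souplet [15] also require it. For the single equation $\Delta u=Qu$ the obstruction is real. The functions $u=(|x|^2+\delta^2)^{1/2}$ solve it with $0\le Q\le d|x|^{-2}$, so there is no uniform Harnack inequality when $p<d/2$.

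For the system (1.1) the answer is different. We keep the hypotheses of [11] on $A_k$ and let $\|Q\|_{L^p(B_4)}\le\Lambda$, with $\Lambda$ large. Under irreducibility in measure, with a small fixed threshold, the Harnack constants are uniformly bounded exactly when

$$
p\ge1\qquad\text{and}\qquad p>\frac{d-1}{4}. \tag{1.3}
$$

In this range the logarithm of their supremum is comparable to

$$
\Psi(\Lambda)=\begin{cases}
\Lambda^{1/2}, & p>\frac{d-1}{2},\\[2pt]
\Lambda^{1/2}(\log\Lambda)^{1-\frac1{2p}}, & p=\frac{d-1}{2},\\[2pt]
\Lambda^{p/(4p-d+1)}, & \frac{d-1}{4}<p<\frac{d-1}{2}.
\end{cases} \tag{1.4}
$$

For $p=1$ the order is thus $\sqrt\Lambda$ if $d\le2$, $\sqrt{\Lambda\log\Lambda}$ if $d=3$, and $\Lambda$ if $d=4$. If $d\ge5$ there is no bound.

Under the pointwise irreducibility of [11] the dimension plays no role. Every $p\ge1$ suffices, and the best constant is of order $\varepsilon^{1-N}\Lambda^{N-2}$. No $p<1$ suffices when $N\ge3$. To our knowledge, neither the estimates below the scaling exponent nor the matching lower bounds have appeared before.

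Several of our tools are borrowed. The logarithmic energy estimate is Moser's [13]. Integrable potentials are known to be admissible in the strong maximum principle, by work of Ancona [2] and of Brezis and Ponce [5], who use that estimate. The largest and smallest components of a solution are used in [6]. Our growth iteration is in the spirit of Domar [10] and of [11, Theorem A.3]. Gaining one dimension by selecting good spheres is a known device; see Bella and Schäffner [4] and the history given by Albritton and Dong [1]. The latter show, by examples singular along a line, that $(d-1)/2$ is the critical exponent for divergence-free drifts. Our exponent $(d-1)/4$ is its analogue, with $\sqrt Q$ in place of the drift.

Section 2 presents the example behind (1.3), and Section 3 formulates the problem. Section 4 collects estimates for harmonic functions. The two irreducibility conditions are treated in Sections 5 and 6, and Section 7 concludes. The Appendix contains an example concerning the Lipschitz hypothesis.

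**2. A Motivating Example.** Let $A_k=\Delta$ for all $k$. Given a smooth function $U\ge1$ on $\overline B_4$, put

$$
c_{kN}=\frac1{16U},\qquad c_{Nk}=2\Big(1+\Big(\frac{\Delta U}{U}\Big)^2\Big)^{1/2},\qquad k<N, \tag{2.1}
$$

and let the other rates vanish. Call this operator $L_U$. Its rates are smooth, and

$$
Q\le C\big(1+|\Delta U|/U\big). \tag{2.2}
$$

We use the comparison principle for (1.1): if $L\boldsymbol\varphi\le L\boldsymbol\psi$ in $B_4$ and $\boldsymbol\varphi\ge\boldsymbol\psi$ on $\partial B_4$, componentwise, then $\boldsymbol\varphi\ge\boldsymbol\psi$ in $B_4$ [11, Appendix]. With the Fredholm alternative, it gives a unique classical solution of the Dirichlet problem when the coefficients and data are smooth. We write $x=(x_1,y)$ with $y\in\mathbb R^{d-1}$.

**Lemma 2.1.** *There is a constant $C_0=C_0(d,N)\ge1$ with the following properties.*

(i) *If $d\ge2$, $0<\delta\le1$, and $U$ equals a constant $e^F$ on $\{|y|<\delta\}$, then $H(L_U)\ge e^{F-C_0/\delta}$.*

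(ii) *If $\Delta U=0$ and $U\ge M$ on $\{x_1>1/2\}$, then $H(L_U)\ge M/C_0$.*

*Proof.* Let $\boldsymbol u\ge0$ solve $L_U\boldsymbol u=0$ with boundary values $(0,\dots,0,U)$. Set $z=(16-|x|^2)/32$, so that $0\le z\le1/2$, and let $\boldsymbol\varphi=(z,\dots,z,U)$. Then

$$
(L_U\boldsymbol\varphi)_k\le-\frac d{16}+\frac1{16}\le0\quad(k<N),\qquad (L_U\boldsymbol\varphi)_N\le\Delta U-\frac12c_{N1}U\le0.
$$

Hence $\boldsymbol u\le\boldsymbol\varphi$. In particular $u_1\le1/2$, so $H(L_U)\ge\sup_{B_1}u_N$. Also, wherever $\Delta U=0$,

$$
\Delta u_N=2\sum_{k<N}(u_N-u_k)\le2Nu_N. \tag{2.3}
$$

For (i), let $T=B_4\cap\{\max_i|y_i|<\delta/\sqrt d\}$ and

$$
\psi=e^{F+\lambda(x_1-4)}\prod_{i=1}^{d-1}\cos\frac{\pi\sqrt d\,y_i}{2\delta},\qquad \lambda^2=2N+\frac{d(d-1)\pi^2}{4\delta^2}.
$$

Then $\Delta\psi=2N\psi$, and $\psi\le u_N$ on $\partial T$. By (2.3) and the scalar maximum principle, $u_N(0)\ge e^{F-4\lambda}$.

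For (ii), argue in the same way on $B_4\cap\{x_1>1/2\}$ with

$$
\psi=M\,\frac{\sinh(\lambda(x_1-1/2))}{\sinh(7\lambda/2)},\qquad\lambda^2=2N,
$$

and evaluate at $(1,0,\dots,0)$. $\square$

Now let $d\ge2$ and $\delta\le1/4$. Take a smooth $\chi:\mathbb R^{d-1}\to[0,1]$ equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$, and set

$$
U=\exp\big(F\chi(y/\delta)\big),\qquad F=2C_0/\delta.
$$

Outside the tube $\{|y|<2\delta\}$ the rates (2.1) equal $1/16$ and $2$. Inside it, $|\Delta U|/U\le C\delta^{-4}$. Therefore

$$
\|Q\|_{L^p(B_4)}\le C\big(1+\delta^{\frac{d-1}{p}-4}\big),\qquad H(L_U)\ge e^{C_0/\delta}. \tag{2.4}
$$

If $p\le(d-1)/4$, the first quantity stays bounded as $\delta\to0$, while the second tends to infinity.

The mechanism is as follows. A particle started on the axis in mode $N$ runs the length of the tube with probability about $e^{-C/\delta}$, and then collects the much larger reward $e^F$. A particle that tries to enter the tube from outside is almost always switched out of mode $N$ by the wall.

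**3. The Mathematical Model.** Fix $d\ge1$, $N\ge2$, $0<m\le1\le\overline m$ and $\gamma\ge0$. We consider operators (1.1) on $B_4$ with measurable coefficients satisfying the following.

**Assumption 3.1.**

(i) *Each $a^k$ is symmetric, $mI\le a^k\le\overline mI$, and $|b^k|\le\overline m$.*

(ii) *Each $a^k$ is Lipschitz with constant $\gamma$.*

(iii) *The rates $c_{kj}$ are nonnegative and bounded.*

The boundedness in (iii) is only qualitative. Our results are a priori estimates in which no constant depends on $\|Q\|_\infty$, except of course when $p=\infty$. A function $\boldsymbol u\in W^{2,d}_{\rm loc}(B_4;\mathbb R^N)$ is called *harmonic* if $L\boldsymbol u=0$ a.e., and $H(L)$ is defined through (1.2) with this class of solutions.

For $0<\varepsilon\le1$ we introduce two conditions.

(I1) *Irreducibility in measure.* The pairs $(k,j)$ such that $|\{x\in B_1:c_{kj}(x)\ge\varepsilon\}|\ge\varepsilon|B_1|$ form a strongly connected directed graph on $\mathcal S$.

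(I2) *Pointwise irreducibility.* For a.e. $x\in B_4$, the pairs $(k,j)$ such that $c_{kj}(x)\ge\varepsilon$ form a strongly connected directed graph on $\mathcal S$.

Condition (I2) is (A.5) of [11], and its graph may vary with $x$. It implies (I1) with $\min\{\varepsilon,N^{-2}\}$ in place of $\varepsilon$. Indeed, at a.e. point one of fewer than $N^2$ possible edges leaves any given nonempty proper subset of $\mathcal S$.

**The Extremal Problem.** For $0<p\le\infty$ define

$$
H_1(p,\Lambda)=\sup\big\{H(L):\ L\text{ satisfies Assumption 3.1 and (I1)},\ \|Q\|_{L^p(B_4)}\le\Lambda\big\}.
$$

Define $H_2(p,\Lambda)$ in the same way with (I2). Below, $c$ and $C$ are positive constants depending only on $d,N,m,\overline m,\gamma$ and $p$. In Section 5, and only there, they may also depend on $\varepsilon$. The average of $f$ over a set $E$ is written $\langle f\rangle_E$.

**4. Estimates for Harmonic Functions.** Define the extremal operators

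$$
P^+\varphi=\sup_{mI\le a\le\overline mI}\operatorname{tr}(aD^2\varphi)+\overline m|\nabla\varphi|,\qquad P^-\varphi=-P^+(-\varphi).
$$

Inequalities involving $P^\pm$ are understood in the viscosity sense. We quote three scalar results: the weak Harnack inequality of Krylov and Safonov, Krylov's quantitative strong maximum principle, and the local maximum principle. In the form needed here they are, respectively, Theorem 2.4, Corollary 3.1 and Theorem 2.5 of [14].

**Lemma 4.1.** *There is $\kappa\in(0,1]$, depending only on $d,m,\overline m$, such that the following hold for continuous $z\ge0$.*

(i) *If $P^-z\le0$ in $B(x,2t)\subset B_4$, then $\langle z^\kappa\rangle_{B(x,t)}^{1/\kappa}\le C\inf_{B(x,t)}z$.*

(ii) *If $P^-z\le-g$ in $B_4$, with $g\ge0$ continuous, then $\|g\|_{L^\kappa(B_2)}\le C\inf_{B_1}z$.*

(iii) *If $P^+z\ge0$ in $B_4$, then $\sup_{B_1}z\le C_s\|z\|_{L^s(B_2)}$ for every $s>0$.*

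Adding one constant to all components preserves harmonicity. In proving upper bounds we may therefore assume that $\boldsymbol u$ is strictly positive, and we do so from now on. Let $u_{(1)}\le\dots\le u_{(N)}$ be its components arranged in increasing order at each point. Put $\underline u=u_{(1)}$ and $\overline u=u_{(N)}$.

**Lemma 4.2.** *We have $P^-\underline u\le0\le P^+\overline u$ in $B_4$. Under (I2),*

$$
P^-\underline u\le-\varepsilon\,(u_{(2)}-\underline u). \tag{4.1}
$$

*Proof.* For each $k$,

$$
P^-u_k\le A_ku_k=\sum_{j\ne k}c_{kj}(u_k-u_j)\le\|Q\|_\infty(u_k-\underline u)\quad\text{a.e.}
$$

The right side is continuous and $u_k\in W^{2,d}_{\rm loc}$. By Bony's maximum principle [12], the inequality between the outer terms holds in the viscosity sense.

Let a smooth $\varphi$ touch $\underline u$ from below at $x_0$, and choose $k$ with $u_k(x_0)=\underline u(x_0)$. Then $\varphi$ also touches $u_k$ from below, so $P^-\varphi(x_0)\le0$. The proof for $\overline u$ is symmetric.

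It remains to check (4.1) when $u_{(2)}(x_0)>\underline u(x_0)$. In that case $u_k$ is the unique smallest component near $x_0$. By (I2), at a.e. point some $c_{kj}$ is at least $\varepsilon$. Hence $A_ku_k\le-\varepsilon(u_{(2)}-\underline u)$ a.e. near $x_0$, and we conclude as before. $\square$

**Lemma 4.3.** *There is $\theta_0>0$, depending only on $d,m,\overline m$, with the following property. If $\overline B(x,2t)\subset B_4$ and $\overline u\le\overline u(x)/2$ on at least half of $B(x,t)$, then*

$$
\sup_{B(x,2t)}\log\overline u\ge\log\overline u(x)+\theta_0.
$$

*Proof.* Let $z=\sup_{B(x,2t)}\overline u-\overline u$. In $B(x,2t)$ we have $z\ge0$ and $P^-z\le0$. Moreover, $z\ge\overline u(x)/2$ on half of $B(x,t)$. Lemma 4.1(i) gives $z(x)\ge c\,\overline u(x)$. $\square$

The next lemma is the only place where the Lipschitz condition is used.

**Lemma 4.4.** *Let $f_k=\log u_k$. If $B(x,2t)\subset B_4$, then*

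$$
\sum_k\Big\langle|\nabla f_k|^2+\sum_{j\ne k}c_{kj}\frac{u_j}{u_k}\Big\rangle_{B(x,t)}\le C\big(t^{-2}+\langle Q\rangle_{B(x,2t)}\big). \tag{4.2}
$$

*Proof.* We have $f_k\in W^{2,1}_{\rm loc}\cap W^{1,2}_{\rm loc}$. Dividing the $k$th equation by $u_k$ gives

$$
A_kf_k+a^k\nabla f_k\cdot\nabla f_k+\sum_{j\ne k}c_{kj}\frac{u_j}{u_k}=\sum_{j\ne k}c_{kj}.
$$

Take $\eta\in C_c^\infty(B(x,2t))$ with $0\le\eta\le1$, $\eta=1$ on $B(x,t)$, and $|\nabla\eta|\le C/t$. Since $a^k$ is Lipschitz and $t\le2$, integration by parts yields

$$
\Big|\int\eta^2A_kf_k\Big|\le C\int(\eta|\nabla\eta|+\eta^2)|\nabla f_k|\le\frac m2\int\eta^2|\nabla f_k|^2+Ct^{d-2}.
$$

Multiply the equation by $\eta^2$, integrate, and sum over $k$. $\square$

In particular, if $p\ge1$, $\Lambda\ge2$ and $\|Q\|_{L^p(B_4)}\le\Lambda$, then

$$
\sum_k\int_{B_2}\Big(|\nabla f_k|^2+\sum_{j\ne k}c_{kj}\frac{u_j}{u_k}\Big)\le C\Lambda. \tag{4.3}
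$$

**5. Irreducibility in Measure.** We compare both $\inf\underline u$ and $\sup\overline u$ with the geometric mean of $\overline u$. In the next two statements, $\Lambda\ge2$ and $\|Q\|_{L^p(B_4)}\le\Lambda$.

**Lemma 5.1.** *If $p\ge1$ and (I1) holds, then*

$$
\inf_{B_1}\log\underline u\ge\langle\log\overline u\rangle_{B_2}-C\Lambda^{1/2}.
$$

*Proof.* Let $\mu_k=\langle f_k\rangle_{B_2}$. By (4.3) and Poincaré's inequality,

$$
\int_{B_2}|f_k-\mu_k|\le C\Lambda^{1/2}. \tag{5.1}
$$

Let $(k,j)$ be an edge of the graph in (I1), and let $E=B_1\cap\{c_{kj}\ge\varepsilon\}$. Jensen's inequality and (4.3) give

$$
\langle f_j-f_k\rangle_E\le\log\langle u_j/u_k\rangle_E\le\log(C\Lambda).
$$

Since $|E|\ge\varepsilon|B_1|$, (5.1) now implies $\mu_j-\mu_k\le C\Lambda^{1/2}$. Strong connectivity extends this bound to all pairs of modes. Consequently,

$$
\big\langle|\log\underline u-\mu_1|+|\log\overline u-\mu_1|\big\rangle_{B_2}\le C\Lambda^{1/2}.
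$$

By Chebyshev's inequality, $\log\underline u\ge\langle\log\overline u\rangle_{B_2}-C\Lambda^{1/2}$ on at least half of $B_2$. Apply Lemma 4.1(i) to $\underline u$, with $x=0$ and $t=2$. $\square$

The estimate from above needs no irreducibility.

**Theorem 5.1.** *Under Assumption 3.1 and (1.3),*

$$
\sup_{B_1}\log\overline u\le\langle\log\overline u\rangle_{B_2}+C\Psi(\Lambda).
$$

*Proof.* Put $f=\log\overline u$, and normalize $\boldsymbol u$ so that $\langle f\rangle_{B_2}=0$. Note that $|\nabla f|\le\max_k|\nabla f_k|$ a.e. If $d=1$, the result is immediate from (4.3). The case $p=\infty$ follows from the case $p=d$. So let $d\ge2$ and $p<\infty$, and set

$$
\beta=\frac{d-1}{2p}-1,\qquad q=\frac{2p}{2p-1},\qquad s_n=\Big(\sum_{i=0}^n2^{i\beta q}\Big)^{1/q}.
$$

The hypothesis $p>(d-1)/4$ says that $\beta<1$.

*Step 1. Selection of spheres.* Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator. Define

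$$
g=\big(\mathcal M(Q1_{B_4})\big)^{1/2}\ \text{ if }p>1,\qquad g=\mathcal M(|\nabla f|1_{B_2})\ \text{ if }p=1.
$$

The maximal theorem, together with (4.3) when $p=1$, gives $\|g\|_{2p}\le C\Lambda^{1/2}$. For every ball $B(x,t)\subset B_2$,

$$
\langle|\nabla f|\rangle_{B(x,t)}\le C\Big(t^{-1}+\inf_{B(x,t)}g\Big). \tag{5.2}
$$

This follows from (4.2) if $p>1$, and from the definition of $g$ if $p=1$.

By Fubini's theorem and Chebyshev's inequality, there is a measurable set $G\subset[1,3/2]$ with $|G|\ge1/4$ such that

$$
\int_{\partial B_r}g^{2p}\le C\Lambda^p,\qquad r\in G. \tag{5.3}
$$

*Step 2. Typical values near a selected sphere.* Fix $x$ with $|x|=r\in G$. For $i\ge0$ put

$$
t_i=2^{-i-1},\qquad D_i=B(x,t_i)\subset B_2,\qquad g_i=\inf_{D_i}g.
$$

The sets $\partial B_r\cap(D_i\setminus D_{i+1})$ are disjoint and have surface measure at least $c\,t_i^{d-1}$. Thus (5.3) gives $\sum_it_i^{d-1}g_i^{2p}\le C\Lambda^p$. By Hölder's inequality,

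$$
\sum_{i=0}^nt_ig_i=\sum_{i=0}^nt_i^{-\beta}\big(t_i^{(d-1)/(2p)}g_i\big)\le C\Lambda^{1/2}s_n. \tag{5.4}
$$

Let $\omega_i=\langle|f-\langle f\rangle_{D_i}|\rangle_{D_i}$. Poincaré's inequality and (5.2) yield $\omega_i\le C(1+t_ig_i)$. We also have

$$
|\langle f\rangle_{D_0}|\le C\langle|f|\rangle_{B_2}\le C\Lambda^{1/2},\qquad |\langle f\rangle_{D_{i+1}}-\langle f\rangle_{D_i}|\le2^d\omega_i.
$$

Finally, $f\le\langle f\rangle_{D_n}+2\omega_n$ on at least half of $D_n$. Combining these facts with (5.4), we find a constant $C_1$, independent of $x$, $n$ and $\Lambda$, such that

$$
f\le\Phi_n-\log2\ \text{ on at least half of }D_n,\qquad\Phi_n:=C_1\big(n+\Lambda^{1/2}s_n\big). \tag{5.5}
$$

The sequence $\Phi_n$ increases to infinity. Since $s_{n+1}-s_n\le2^{(n+1)\beta}$,

$$
\Phi_{n+1}-\Phi_n\le C\big(1+\Lambda^{1/2}2^{n\beta}\big). \tag{5.6}
$$

*Step 3. Growth of the maximum.* Let $F(r)=\max_{\overline B_r}f$, which is finite and nondecreasing for $r<4$. By Lemma 4.2 and the maximum principle for $P^+$, this maximum is attained on $\partial B_r$. Apply (5.5) and Lemma 4.3 at a point of $\partial B_r$ where it is attained. We obtain

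$$
r\in G,\quad F(r)\ge\Phi_n\quad\Longrightarrow\quad F(r+2^{-n})\ge F(r)+\theta_0. \tag{5.7}
$$

Let $G_n=\{r\in G:\Phi_n\le F(r)<\Phi_{n+1}\}$. By (5.7), a subset of $G_n$ whose points are at least $2^{-n}$ apart has at most $1+(\Phi_{n+1}-\Phi_n)/\theta_0$ elements. The intervals of radius $2^{-n}$ about a maximal such subset cover $G_n$. Hence (5.6) gives

$$
|G_n|\le C2^{-n}\big(1+\Lambda^{1/2}2^{n\beta}\big).
$$

Because $\beta<1$, we can sum over $n\ge n_0$ to get

$$
|\{r\in G:F(r)\ge\Phi_{n_0}\}|\le C\big(2^{-n_0}+\Lambda^{1/2}2^{-n_0(1-\beta)}\big). \tag{5.8}
$$

Let $n_0\ge0$ be the least integer for which the right side is less than $1/4$. Then

$$
2^{n_0}\le C\Lambda^{1/(2(1-\beta))},\qquad n_0\le C\log\Lambda.
$$

Since $|G|\ge1/4$, some $r\in G$ satisfies $F(r)<\Phi_{n_0}$. Therefore $F(1)<\Phi_{n_0}$.

It remains to estimate $s_{n_0}$. If $\beta<0$, it is bounded. If $\beta=0$, it equals $(n_0+1)^{1-1/(2p)}$. If $\beta>0$, it is at most $C2^{n_0\beta}$, so that

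$$
\Lambda^{1/2}s_{n_0}\le C\Lambda^{1/(2(1-\beta))}=C\Lambda^{p/(4p-d+1)}.
$$

In each case $\Phi_{n_0}\le C\Psi(\Lambda)$. $\square$

We can now determine $H_1$.

**Theorem 5.2.** *There is $\varepsilon_0=\varepsilon_0(d)>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $0<p\le\infty$. Then, for all sufficiently large $\Lambda$:*

(i) *If $p\ge1$ and $p>(d-1)/4$, then*

$$
c\,\Psi(\Lambda)\le\log H_1(p,\Lambda)\le C\,\Psi(\Lambda).
$$

(ii) *If $p<1$ or $p\le(d-1)/4$, then $H_1(p,\Lambda)=\infty$.*

*The upper bound in (i) holds for every $\varepsilon\in(0,1]$ and $\Lambda\ge2$. The lower bound in (i), and assertion (ii), remain true when the supremum is restricted to $A_k=\Delta$ and smooth rates.*

*Proof.* Since $\Psi(\Lambda)\ge c\Lambda^{1/2}$, the upper bound follows from Lemma 5.1 and Theorem 5.1.

For the lower bounds we use the operators $L_U$ of Section 2. In each case $U=1$ on $\{x_1\le0\}$ or, with $d\ge2$, on $\{|y|\ge1/2\}$. By (2.1), condition (I1) then holds for all $\varepsilon\le\varepsilon_0(d)$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$.

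*Case 1: $p<1$.* Let $\rho$ be smooth and convex, with $\rho(s)=0$ for $s\le0$ and $\rho(s)=s-1/2$ for $s\ge1$. Given $M>1$ and $\delta\le1/2$, take

$$
U=1+4M\delta\,\rho(x_1/\delta).
$$

Lemma 2.1(ii) gives $H(L_U)\ge M/C_0$. On the other hand, $\int_{B_4}|\Delta U/U|^p\le CM^p\delta^{1-p}$, which is at most $1$ for small $\delta$. By (2.2), $\|Q\|_p$ is then bounded independently of $M$.

*Case 2: $1\le p<(d-1)/2$.* Use (2.4). If $p\le(d-1)/4$, let $\delta\to0$. Otherwise take $\delta^{-1}=c\Lambda^{p/(4p-d+1)}$ with $c$ small.

*Case 3: $p=(d-1)/2\ge1$.* For $\delta\le1/4$ put $\ell=\log(1/\delta)$ and $F=2C_0/\delta$, so that $F\ge\ell\ge1$. Take

$$
U=\exp\Big(F\,\zeta\Big(\frac{\log|y|}{\log\delta}\Big)\Big),
$$

with $U=e^F$ on the axis. Lemma 2.1(i) gives $H(L_U)\ge e^{F/2}$. The function $\Delta U/U$ vanishes unless $\delta\le|y|\le\sqrt\delta$, and there its absolute value is at most $C(F/\ell)^2|y|^{-2}$. Since $2p=d-1$,

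$$
\|Q\|_p\le C\big(1+F^2\ell^{-2+1/p}\big).
$$

Choose $\delta$ so that $F=c\,\Psi(\Lambda)$. Then $\ell/\log\Lambda\to1/2$ as $\Lambda\to\infty$. Hence $\|Q\|_p\le\Lambda$ if $c$ is small and $\Lambda$ is large.

*Case 4: $p\ge1$ and $p>(d-1)/2$.* Take $U=\exp(F\zeta(2x_1))$ with $F\ge1$. Then $Q\le CF^2$, and Lemma 2.1(ii) gives $H(L_U)\ge e^F/C_0$. Choose $F=c\Lambda^{1/2}$. $\square$

**6. Pointwise Irreducibility.** In the tube of Section 2, the rates into mode $N$ are positive but extremely small. Condition (I2) excludes this, and the Harnack constant then grows only polynomially. We first construct the examples. The word *periodic* means $\pi$-periodic in each variable.

**Lemma 6.1.** *Let $a\ge I$ be a smooth periodic field of symmetric matrices. Let $\theta\ge0$ and $\xi$ be smooth periodic functions such that*

$$
\operatorname{tr}(aD^2\xi)\le\theta-1. \tag{6.1}
$$

*For $\lambda\ge1$ and $h>0$, define $L$ by $A_k=A:=\operatorname{tr}(a(x/h)D^2)$ and*

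$$
c_{k,k+1}=\varepsilon\ \ (k<N),\qquad c_{N1}=\varepsilon,\qquad c_{k1}=\lambda\theta(x/h)\ \ (1<k<N),
$$

*the other rates being zero. Then (I2) holds, and for all sufficiently small $h$,*

$$
H(L)\ge c(N)\,\varepsilon^{1-N}\lambda^{N-2}.
$$

*Proof.* The cycle $1\to2\to\dots\to N\to1$ gives (I2). Let $\psi=1+\frac12\lambda h^2\xi(x/h)$. For small $h$ we have $1/2\le\psi\le3/2$, and then (6.1) implies

$$
A\psi-\lambda\theta(x/h)\psi\le-\lambda/2.
$$

Put $\alpha=3\varepsilon/\lambda$ and $z=\frac34\varepsilon\alpha^{N-2}(16-|x|^2)$, so that $Az\le-\frac32\varepsilon\alpha^{N-2}$. Define

$$
\varphi_1=z,\qquad\varphi_k=z+\alpha^{N-k}\psi\ \ (1<k<N),\qquad\varphi_N=z+1.
$$

For $k\ge2$ we have $0\le\varphi_k-z\le\frac32\alpha^{N-k}$. It follows that $(L\boldsymbol\varphi)_1\le0$ and $(L\boldsymbol\varphi)_N\le0$. For $1<k<N$,

$$
(L\boldsymbol\varphi)_k\le-\tfrac12\lambda\alpha^{N-k}+\tfrac32\varepsilon\alpha^{N-k-1}=0.
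$$

Let $\boldsymbol u\ge0$ be harmonic with boundary values $(0,\dots,0,1)$. By comparison, $u_1(0)\le z(0)=12\varepsilon\alpha^{N-2}$. On the other hand, $Au_N\le u_N$ and $Ae^{x_1-4}\ge e^{x_1-4}$. The scalar maximum principle gives $u_N(0)\ge e^{-4}$. The result follows by taking the ratio. $\square$

For the operator of Lemma 6.1 with $h\le1$, periodicity gives

$$
\|Q\|_{L^p(B_4)}\le C\big(1+\lambda\|\theta\|_{L^p([0,\pi]^d)}\big). \tag{6.2}
$$

**Theorem 6.1.** *Let $0<p\le\infty$. There is $\Lambda_0=\Lambda_0(d,N,p)$ such that the following hold for $\Lambda\ge\Lambda_0$ and $0<\varepsilon\le1$.*

(i) *If $p\ge1$ or $N=2$, then*

$$
c\,\varepsilon^{1-N}\Lambda^{N-2}\le H_2(p,\Lambda)\le C\,\varepsilon^{1-N}\Lambda^{N-2}.
$$

(ii) *If $p<1$ and $N\ge3$, then $H_2(p,\Lambda)=\infty$.*

*The lower bound in (i), and assertion (ii), remain true when the supremum is restricted to $A_k=\Delta$ and smooth rates.*

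*Proof.* By Lemma 4.2 and parts (i) and (ii) of Lemma 4.1,

$$
\|u_{(2)}\|_{L^\kappa(B_2)}\le C\varepsilon^{-1}\inf_{B_1}\underline u. \tag{6.3}
$$

If $N=2$, then $u_{(2)}=\overline u$. Lemma 4.1(iii) gives $H(L)\le C/\varepsilon$, whatever the size of the rates.

Let $N\ge3$ and $p\ge1$, and put

$$
R=\varepsilon^{-1}\sum_k\sum_{j\ne k}c_{kj}\frac{u_j}{u_k}.
$$

By (4.3), $\|R\|_{L^1(B_2)}\le C\Lambda/\varepsilon$. Fix a point at which the graph in (I2) is strongly connected, and order the modes by the values of $\boldsymbol u$ there. For each $i<N$, some edge $(k,j)$ leads from the first $i$ modes to the remaining ones. Thus

$$
\frac{u_{(i+1)}}{u_{(i)}}\le\frac{u_j}{u_k}\le R.
$$

Multiplying these inequalities for $i=2,\dots,N-1$, we get $\overline u\le R^{N-2}u_{(2)}$ a.e.

Let $1/s=N-2+1/\kappa$. Lemma 4.1(iii), Hölder's inequality and (6.3) yield

$$
\sup_{B_1}\overline u\le C\|\overline u\|_{L^s(B_2)}\le C\|R\|_{L^1(B_2)}^{N-2}\|u_{(2)}\|_{L^\kappa(B_2)}\le C\varepsilon^{1-N}\Lambda^{N-2}\inf_{B_1}\underline u.
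$$

For the lower bound in (i), apply Lemma 6.1 and (6.2) with $a=I$, $\theta=1$, $\xi=0$ and $\lambda=c\Lambda$.

For (ii), take $a=I$. Let $\theta=\theta(x_1)$ be smooth and periodic with mean $1$ and $0\le\theta\le C/r$, supported in one interval of length $r$ per period. The equation $\xi''=\theta-1$ has a periodic solution, so (6.1) holds. Since $\|\theta\|_p^p\le Cr^{1-p}$, for any $\lambda$ we can choose $r$ with $\lambda\|\theta\|_p\le1$. The right side of (6.2) is then bounded, while Lemma 6.1 gives $H(L)\to\infty$ as $\lambda\to\infty$. $\square$

*Remark 6.1.* In a controlled switching diffusion, each Markov policy gives an operator (1.1) with measurable drifts and rates. Our upper bounds are uniform over all policies for which the hypotheses hold with the same constants. Uniformity over policies is what the vanishing discount argument of [11, Lemma 6.2] needs from Harnack's inequality.

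*Remark 6.2.* The lower bound in Theorem 6.1(i) uses constant rates. It shows that the irreducibility threshold, which appears in the Appendix of [11], must be added to the parameters listed in the statement of [11, Theorem 4.1].

For uniformly bounded rates, the Lipschitz condition on $a^k$ is unnecessary [3]. The next result, proved in the Appendix, shows that it cannot be omitted here.

**Theorem 6.2.** *Let $N\ge3$, $0<p<d$ and $0<\varepsilon\le1$. There are $K=K(d,p)$ and $\Lambda_0=\Lambda_0(d,N,p)$ such that $H(L)$ is unbounded over the operators with smooth coefficients that satisfy (I2) and*

$$
I\le a^k\le KI,\qquad b^k=0,\qquad\|Q\|_{L^p(B_4)}\le\Lambda_0.
$$

**7. Conclusions.** For uniformly elliptic Lipschitz diffusion matrices and bounded drifts, we have identified the Lebesgue norms of the switching rates that control the Harnack constant on a fixed ball. Under irreducibility in measure, with a small threshold, there are two obstructions. Thin walls exclude $p<1$, and thin tubes exclude $p\le(d-1)/4$. In the remaining range the logarithm of the best constant grows like (1.4). Pointwise irreducibility removes the second obstruction and lowers the growth of the constant to $\Lambda^{N-2}$. With two modes it removes the first obstruction as well.

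**Appendix.** We prove Theorem 6.2. By Lemma 6.1 and (6.2), it suffices to find smooth periodic triples $(a,\theta,\xi)$ satisfying (6.1), with $I\le a\le KI$, $\theta\ge0$, and $\|\theta\|_{L^p([0,\pi]^d)}$ arbitrarily small.

Choose $\mu\in(0,1)$ with $(2-\mu)p<d$, and set

$$
s(x)=\sum_i\sin^2x_i,\qquad\xi_0=s^{\mu/2}.
$$

Consider a point where $s>0$ and no $\cos x_i$ vanishes. Let $e=(\tan x_1,\dots,\tan x_d)$ and $T=\sum_i\sin^2x_i\tan^2x_i$. Then

$$
|e|^2=s+T,\qquad e\cdot\nabla s=2s,\qquad e\cdot D^2s\,e=2s-2T.
$$

Consequently,

$$
e\cdot D^2\xi_0\,e=-\mu s^{\mu/2-1}\big((1-\mu)s+T\big)\le-\mu(1-\mu)s^{\mu/2-1}|e|^2.
$$

By continuity, the least eigenvalue of $D^2\xi_0$ is at most $-\mu(1-\mu)s^{\mu/2-1}$ at every point outside $\pi\mathbb Z^d$.

Since $|\nabla s|^2\le4s$, we also have $|D^2\xi_0|\le Cs^{\mu/2-1}$. Let $\nu$ be a unit eigenvector for the least eigenvalue. Because $s\le d$, a sufficiently large $K=K(d,\mu)$ gives

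$$
\operatorname{tr}\big((I+(K-1)\nu\nu^{\mathsf T})D^2\xi_0\big)\le-2\qquad\text{outside }\pi\mathbb Z^d. \tag{A.1}
$$

For small $r>0$, multiply $\xi_0$ by a periodic cutoff at scale $r$. This gives a smooth periodic $\xi$ that vanishes within distance $r$ of $\pi\mathbb Z^d$ and equals $\xi_0$ at distance at least $2r$. Within distance $2r$ of the lattice, $|D^2\xi|\le Cr^{\mu-2}$.

Choose a smooth periodic $\theta$ with $0\le\theta\le Cr^{\mu-2}$, supported within distance $3r$ of the lattice, such that $\theta\ge\Delta\xi+2$ within distance $2r$. At each point, either $I$ or the matrix in (A.1) is then a matrix $a$ with $I\le a\le KI$ and

$$
\operatorname{tr}(aD^2\xi)<\theta-1.
$$

This strict inequality persists near that point with the same constant matrix. A smooth partition of unity on the torus therefore produces a smooth periodic field $a$, with $I\le a\le KI$, satisfying (6.1). Finally,

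$$
\int_{[0,\pi]^d}\theta^p\le Cr^{d-(2-\mu)p}\longrightarrow0\qquad\text{as }r\to0.\qquad\square
$$
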